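# How Much Randomization Is Needed to Estimate a Controlled Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the randomization in a feedback controller may vanish if the plant, a hidden Markov model with $N$ states, is to be estimated in closed loop. Suppose that every input has probability at least $\eta_k$ at time $k$. Estimation is possible for all plants and all such policies if and only if
$$\sum_k\eta_k\eta_{k+1}\cdots\eta_{k+2N-3}=\infty .$$
Under this condition, an estimator built on a recursion of fixed dimension converges almost surely, from every initial estimate, to the models indistinguishable from the plant. Its error probability is exponentially small in the partial sums of the series, and this order is optimal. As a consequence, an adaptive risk-sensitive controller can let its randomization tend to zero and converge to the optimal receding horizon policy.

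## 1 Introduction

An adaptive controller randomizes its inputs in order to learn the plant, and must give up that randomization in order to become optimal. Frankpitt and Baras [7] studied combined estimation and risk-sensitive control of a hidden Markov model. Their main result, Theorem 4, concerns primitive plants and finite-window policies that give every input positive probability. It gives convergence of a stochastic gradient estimator to a neighborhood of the true parameter, by a local Lyapunov argument, with a failure probability that is polynomially small in the starting time. Using a different estimator, we make the convergence global and almost sure, make the failure probability exponentially small, and allow arbitrary feedback. Above all, we replace the positivity hypothesis by a condition that is both necessary and sufficient.

The estimator in [7] comes from Krishnamurthy and Moore [10], and an earlier adaptive controller was analyzed by Fernández-Gaucherand *et al.* [5]. Frankpitt's dissertation [6] lets the randomization decay within the stochastic approximation framework. For uncontrolled models, Tadić [14] proves that recursive maximum likelihood converges to a stationary point of the likelihood. Global guarantees for controlled models have come from batch methods. The spectral estimators of Azizzadenesheli *et al.* [1] and Russo *et al.* [12] require an output matrix of rank $N$. Shaw *et al.* [13] relax this for uniformly random inputs. Zhang *et al.* [16] give finite-sample bounds for likelihood methods under rank and ergodicity conditions, for memoryless or block policies with a fixed lower bound on their probabilities. Our basic convergence theorem needs no rank or mixing condition. To our knowledge, the exact threshold for the randomization is new.

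We borrow several tools. Importance weighting of input-output frequencies appears in Bowling *et al.* [3], and predictable variance-stabilizing weights in Hadad *et al.* [8]. That words of length $2N-1$ decide the equivalence of two models is classical [11], and we make this quantitative with an inequality of Bochi [2]. The lower bound uses the nonidentifiability of binomial mixtures with too few trials [15].

Section 2 describes the controller and Section 3 the estimator. Section 4 states and proves the convergence results, and Section 5 discusses what remains open. We first fix notation.

The plant has $N$ states, an input set $U$ with $P$ elements, and an output set $Y$ with $M$ elements, where $N,M,P\ge2$. A model $\theta=((A_u)_{u\in U},B)$ consists of stochastic matrices. At time $k$ the state $x_k$ emits $y_k$ according to row $x_k$ of $B$. The input $u_k$ is then drawn from $\mu_k(\cdot\mid y_0,u_0,\dots,y_k)$, and $x_{k+1}$ is drawn from row $x_k$ of $A_{u_k}$. A *policy* is any sequence of such functions $\mu_k$. The distribution of $x_0$ is arbitrary and unknown. The true model $\theta^0$ lies in a known compact set $\Theta$, which may be the set of all models. Put
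$$L=2N-2,\qquad \nu=\lceil\log_M N\rceil,\qquad H=L+\nu+1 .$$

A *letter* is a pair $s=(y,u)$. Let $D_y$ be the diagonal matrix formed from column $y$ of $B$, and let $G_s=D_yA_u$. For a word $w=s_1\cdots s_m$ and a probability row vector $p$, put
$$G_w=G_{s_1}\cdots G_{s_m},\qquad f_{\theta,p}(w)=pG_w\mathbf 1 .$$
This is the probability of the outputs in $w$ when its inputs are applied from the initial distribution $p$. It does not depend on the last input, and
$$f_{\theta,p}(w)=\sum_y f_{\theta,p}\big(w\,(y,u)\big)\quad\text{for every }u. \tag{1}$$
A superscript $0$ marks matrices of the true model. Define
$$[\theta^0]=\{\theta\in\Theta:\ f_{\theta,p}=f_{\theta^0,p^0}\text{ for some distributions }p,p^0\}.$$
With these initial distributions, $\theta$ and $\theta^0$ generate the same law of inputs and outputs under every policy, so no estimator can separate them. If some $A^0_u$ is primitive, $p^0$ may be taken to be its invariant distribution: replace $(p,p^0)$ by a limit point of $(pA_u^t,\,p^0(A_u^0)^t)$.

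A model is *regular* if the rows of $B$ are distinct, some $A_u$ is invertible, and $\sum_uA_u$ is irreducible. Distances between models are taken in the maximum entry norm, and $\rho(\theta,\theta')$ is the distance minimized over relabellings of the states.

## 2 Controller Architecture

A policy has *floors* $\eta_k\in[0,1/P]$ if
$$\mu_k(u\mid y_0,u_0,\dots,y_k)\ge\eta_k\quad\text{for all }k,\text{ all inputs }u\text{ and all records}. \tag{2}$$
The floors are deterministic, but need not be monotone or positive. Define
$$R_n(d)=\sum_{k=0}^{n-d}\eta_k\eta_{k+1}\cdots\eta_{k+d-1}. \tag{3}$$

The estimation theorems hold for every policy satisfying (2). The motivating example is the following version of the moving window controller of [7]. Fix a running cost $\phi$, a final cost $\phi_f$, a risk parameter $\gamma$ and a horizon $K$. Let $\Phi_u=\operatorname{diag}(\exp(\phi(\cdot,u)/\gamma))$. The information state is a row vector with update $\sigma\mapsto\sigma\Phi_uA_uD_y$, and the dynamic programming equations are
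$$V_0(\sigma)=\sum_x\sigma(x)e^{\phi_f(x)/\gamma},\qquad Q_j(\sigma,u)=\sum_yV_{j-1}(\sigma\Phi_uA_uD_y),\qquad V_j(\sigma)=\min_uQ_j(\sigma,u).$$
For a window $h$ of at most $\Delta$ input-output pairs, let $\sigma_\theta(h)$ be the result of updating a fixed initial vector along $h$. Write $Q_\theta(h,u)=Q_K(\sigma_\theta(h),u)$.

At time $k$, with current window $h_k$, the controller selects a minimizer $u_k^*$ of $Q_{\theta_{k-H}}(h_k,\cdot)$. Here $\theta_n$ is the estimate at time $n$, and $\theta_n=\theta_0$ for $n<0$. Each other input receives probability $\eta_k$, and $u_k^*$ receives the remainder. Because of the delay $H$, the policy over the next $H$ steps can be evaluated from estimates already computed.

**Proposition 1.** *For all $\theta$ in a neighborhood of $\theta^0$ and all windows $h$, every minimizer of $Q_\theta(h,\cdot)$ minimizes $Q_{\theta^0}(h,\cdot)$.*

*Proof.* Each $Q_\theta(h,u)$ is obtained from polynomials in $\theta$ by sums and minima, so it is continuous. The finitely many strict inequalities $Q_{\theta^0}(h,u)<Q_{\theta^0}(h,u')$ therefore persist near $\theta^0$. ∎

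## 3 Estimator Architecture

Under general feedback the empirical distribution of the state need not converge. We therefore weight the data so that all the word frequencies being compared refer to the *same* empirical state distribution. That distribution is then treated as a free parameter of the fit.

For a word $w$ of length $m$, let $E_k(w)$ be the event that $y_k,u_k,\dots,y_{k+m-1}$ agree with $w$, whose last input is ignored. Let $q_k(w)$ be the product of the probabilities that the policy assigns to the first $m-1$ inputs of $w$, when the record preceding $y_k$ is continued along $w$. This number is measurable with respect to
$$\mathcal F_k=\sigma(x_0,\dots,x_k,\ y_0,u_0,\dots,y_{k-1},u_{k-1}).$$
Writing $e_x$ for the point mass at $x$ and summing over hidden paths gives
$$\mathbf P(E_k(w)\mid\mathcal F_k)=q_k(w)\,f_{\theta^0,e_{x_k}}(w). \tag{4}$$

The estimator uses finitely many sets of words, called *designs*.

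* The design $T_0$ consists of all words of length $2N-1$.
* A *tree* $\tau$ assigns an input to each output string of length $1,\dots,L$. Let $\mathcal V_\tau$ be the set of words $(y_1,\tau(y_1))\cdots(y_L,\tau(y_1\cdots y_L))$. For each tree, the design $T_\tau$ consists of the words $vz$ with $v\in\mathcal V_\tau$ and $|z|=\nu+1$.

All these words have length at most $H$. The designs $T_\tau$ are needed only for Theorem 3.

For a design $T$ with words of length $m$, put $\omega_k(T)=\min_{w\in T}q_k(w)$. When $y_n$ arrives and $k=n-m+1\ge0$, update
$$W_n(T)=W_{n-1}(T)+\omega_k(T),\qquad S_n(T,w)=S_{n-1}(T,w)+\frac{\omega_k(T)}{q_k(w)}\,1_{E_k(w)}. \tag{5}$$
The initial values are zero, and $0/0=0$. All increments lie in $[0,1]$.

When $W_n(T)$ first reaches or exceeds $2^j$, for $j=1,2,\dots$, store
$$j_T=j,\qquad F_T(w)=\min\{1,\ S_n(T,w)/W_n(T)\},$$
overwriting the previous values. A design with stored values is *active*. Whenever values are stored, choose $\theta_n\in\Theta$, by any fixed rule, to minimize
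$$J_n(\theta)=\max_{T\text{ active}}\Big\{2^{j_T}\min_p\max_{w\in T}|F_T(w)-f_{\theta,p}(w)|^2-8H\log j_T\Big\} \tag{6}$$
to within an additive error of $1$. At other times $\theta_n=\theta_{n-1}$. The initial estimate $\theta_0\in\Theta$ is arbitrary.

The number of stored statistics and the size of problem (6) do not depend on $n$. Problem (6) is solved $O(\log n)$ times up to time $n$. If only $T_0$ is used, one may instead take $\omega_k=\eta_k\cdots\eta_{k+L-1}$. Theorem 1 and its proof are unchanged, and (5) then needs only the probabilities of the inputs actually applied.

## 4 Convergence of Estimates

Let $\ell(t)=\log\log(t+16)$. This function is increasing, concave and greater than $1$ on $[0,\infty)$. Hence $(z+\ell(t))/t$ decreases in $t$ for every $z\ge0$. Bounds with a zero denominator are read as $+\infty$, and the constants $c,C>0$ may change from line to line.

**Theorem 1.** *Let the plant $\theta^0\in\Theta$, the initial distribution and the initial estimate be arbitrary, and let the policy satisfy (2). Write $W_n=W_n(T_0)$ and $R_n=R_n(2N-2)$, so that $W_n\ge R_n$.*

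*(a) There are constants $c,C,\kappa$ depending only on $N,M,P$, and a random variable $Z\ge0$ with $\mathbf P(Z>z)\le Ce^{-cz}$, such that for all $n$*
$$\min_{p,p^0}\ \sup_w\ \kappa^{-|w|}\,|f_{\theta_n,p}(w)-f_{\theta^0,p^0}(w)|\le C\sqrt{\frac{Z+\ell(W_n)}{W_n}} .$$

*(b) For each $\varepsilon>0$ there are constants $c,C$, depending only on $\varepsilon,\theta^0,\Theta$, such that*
$$\mathbf P\Big\{\sup_{k\ge n}\operatorname{dist}(\theta_k,[\theta^0])>\varepsilon\Big\}\le Ce^{-cR_n}.$$
*In particular, $\operatorname{dist}(\theta_n,[\theta^0])\to0$ almost surely if*
$$\sum_k\eta_k\eta_{k+1}\cdots\eta_{k+2N-3}=\infty. \tag{7}$$

*(c) If $\theta^0$ is regular, then $[\theta^0]$ consists of its relabellings in $\Theta$. With constants depending only on $\theta^0$,*
$$\rho(\theta_n,\theta^0)\le C\sqrt{\frac{Z+\ell(W_n)}{W_n}}\quad\text{for all }n,$$
*and $\mathbf P\{\sup_{k\ge n}\rho(\theta_k,\theta^0)>\varepsilon\}\le Ce^{-c\varepsilon^2R_n}$ whenever $\varepsilon^2R_n\ge C\ell(R_n)$.*

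The converse holds even for regular plants with positive entries, and for estimators that know the policy and store the whole record.

**Theorem 2.** *For all $N,M,P\ge2$ there are constants $C,\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ there are two regular plants $\vartheta_0,\vartheta_1$ with strictly positive entries, each with a specified initial distribution, such that for every sequence of floors some open-loop policy satisfying (2) gives*
$$\max_{i=0,1}\ \mathbf P_{\vartheta_i}\{\rho(\hat\theta_n,\vartheta_i)\ge\varepsilon\}\ \ge\ \tfrac14\exp\big(-C\varepsilon^2R_n(2N-2)\big)$$
*for every $n$ and every estimator $\hat\theta_n$ based on $y_0,u_0,\dots,y_n$. If (7) fails, no estimator converges in probability at both plants.*

The same estimator needs much less randomization at a typical plant, including plants with more states than outputs.

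**Theorem 3.** *Outside a closed set of plants of Lebesgue measure zero, $\theta^0$ is regular and every policy satisfying (2) gives*
$$\rho(\theta_n,\theta^0)\le C\sqrt{\frac{Z+\ell(R_n(\nu))}{R_n(\nu)}}\quad\text{for all }n,\qquad \nu=\lceil\log_MN\rceil .$$
*Here $Z$ is as in Theorem 1, and $C$ depends only on $\theta^0$.*

Costs are attached to hidden states, so a statement about control requires their labels to be determined.

**Corollary 4.** *Suppose that $[\theta^0]=\{\theta^0\}$, as happens when $\theta^0$ is regular and $\Theta$ contains no other relabelling of it. Use the controller of Section 2. With probability at least $1-Ce^{-cR_n(2N-2)}$, the input $u_k^*$ minimizes $Q_{\theta^0}(h_k,\cdot)$ for all $k\ge n$. If (7) holds and $\eta_k\to0$, the mass that $\mu_k$ assigns to these optimal inputs tends to one almost surely.*

A constant floor, as in the policy class $\mathcal M_\eta$ of [7], gives $R_n$ of order $n$. The failure probability is then $O(e^{-cn})$. For $\eta_k=P^{-1}(k+1)^{-\alpha}$, Theorems 1 and 2 show that all plants can be estimated under all admissible policies exactly when
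$$\alpha\le\frac1{2N-2}.$$
Below this value, the optimal worst-case error over regular plants has order $n^{-(1-(2N-2)\alpha)/2}$, up to plant-dependent constants and a factor $\sqrt{\log\log n}$. Just above it, estimation can fail although each input is used at least of order $n^{1-\alpha}$ times.

The upper bounds rest on three lemmas. The first bounds the error of the fit, the second passes from short words to all words, and the third passes from words to parameters. For a design $T$, define the continuous function
$$\delta_T(\theta)=\min_{p,p^0}\max_{w\in T}|f_{\theta,p}(w)-f_{\theta^0,p^0}(w)| .$$

**Lemma 1.** *There is a random variable $Z\ge0$ with $\mathbf P(Z>z)\le Ce^{-z/(4H)}$ such that, for all $n$ and all designs $T$,*
$$W_n(T)\,\delta_T(\theta_n)^2\le C\big(Z+\ell(W_n(T))\big). \tag{8}$$
*The constant $C$ depends only on $N,M,P$.*

*Proof.* Fix $T$ and $w\in T$. Write $\omega_k=\omega_k(T)$ and $\xi_k=\omega_k1_{E_k(w)}/q_k(w)$. The variable $\xi_k$ lies in $[0,1]$ and is $\mathcal F_{k+H}$-measurable. By (4),
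$$\mathbf E[\xi_k\mid\mathcal F_k]=\omega_kf_{\theta^0,e_{x_k}}(w)\le\omega_k .$$
Thus $\zeta_k=\xi_k-\mathbf E[\xi_k\mid\mathcal F_k]$ satisfies $|\zeta_k|\le1$ and has conditional variance at most $\omega_k$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf E[e^{\pm\lambda\zeta_k}\mid\mathcal F_k]\le e^{\lambda^2\omega_k}\qquad(0<\lambda\le1).$$
Along each residue class of $k$ modulo $H$, the products of the factors $\exp(\pm\lambda\zeta_k-\lambda^2\omega_k)$ therefore form nonnegative supermartingales. Apply Ville's maximal inequality to each class and each sign, and add the resulting bounds. With probability at least $1-2He^{-a}$,
$$\Big|\sum_{k\le t}\zeta_k\Big|\le\lambda\sum_{k\le t}\omega_k+\frac{Ha}{\lambda}\quad\text{for all }t. \tag{9}$$

Consider the time at which $W_n(T)$ reaches level $2^j$. Let
$$\bar p=\frac{\sum_k\omega_ke_{x_k}}{\sum_k\omega_k},$$
where the sums run over the windows used up to that time. This distribution does not depend on $w$, and by linearity
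$$\frac{S_n(T,w)}{W_n(T)}-f_{\theta^0,\bar p}(w)=\frac{\sum_k\zeta_k}{W_n(T)}.$$
Let $\epsilon_{T,j}=\max_{w\in T}|F_T(w)-f_{\theta^0,\bar p}(w)|$ at that time, with $\epsilon_{T,j}=0$ if the level is never reached. Truncation at $1$ can only reduce the error, and it ensures $\epsilon_{T,j}\le1$.

For $0<\epsilon\le1$, take $\lambda=\epsilon/2$ and $a=\epsilon^22^j/(4H)$ in (9). The right side is then at most $\epsilon W_n(T)$, so
$$\mathbf P(\epsilon_{T,j}>\epsilon)\le2H|T|\exp\big(-\epsilon^22^j/(4H)\big).$$
This also holds trivially for $\epsilon>1$. Define
$$Z=\max\Big\{0,\ \sup_{T,j}\big(2^j\epsilon_{T,j}^2-8H\log j\big)\Big\}.$$
A union bound gives $\mathbf P(Z>z)\le\sum_T\sum_j2H|T|j^{-2}e^{-z/(4H)}$, which is the required tail.

By construction $J_n(\theta^0)\le Z$, and hence $J_n(\theta_n)\le Z+1$. For active $T$, the triangle inequality gives
$$\delta_T(\theta_n)^2\le4\cdot2^{-j_T}(Z+1+8H\log j_T).$$
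Since $2^{j_T}\le W_n(T)<2^{j_T+1}$, this implies (8). For inactive $T$, (8) follows from $W_n(T)<2$ and $\delta_T\le1$. ∎

**Lemma 2.** *There is $\kappa=\kappa(N,M)$ such that, for all models $\theta,\theta'$, distributions $p,p'$ and words $w$,*
$$|f_{\theta,p}(w)-f_{\theta',p'}(w)|\le\kappa^{|w|}\max_{v\in T_0}|f_{\theta,p}(v)-f_{\theta',p'}(v)| .$$

*Proof.* We use Theorem A of Bochi [2]. For each $d$ there is $C_1>1$ such that, for every bounded set $\Sigma$ of complex $d\times d$ matrices and every operator norm, each product of $d$ members of $\Sigma$ has norm at most
$$C_1\,r(\Sigma)\,\Big(\sup_{G\in\Sigma}\|G\|\Big)^{d-1}.$$
Here $r(\Sigma)$ is the joint spectral radius. The constant does not depend on the norm.

Take $d=2N$ and $\lambda=1/(2C_1)$. Let $\Sigma$ consist of the block diagonal matrices $\hat G_s=\operatorname{diag}(G_s,G_s')$, acting on row vectors. They are substochastic, so they do not increase the $\ell^1$ norm, and $r(\Sigma)\le1$. For $\epsilon\ge0$ and $\beta\in\mathbb C^d$, put
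$$\|\beta\|_\epsilon=\sup_w\lambda^{|w|}|\beta\hat G_w\mathbf 1|+\epsilon|\beta|_1 ,$$
where the empty word is included. This is finite, it is a norm when $\epsilon>0$, and $\|\beta\hat G_s\|_\epsilon\le\lambda^{-1}\|\beta\|_\epsilon$. Applying Bochi's inequality and letting $\epsilon\to0$ gives
$$\lambda^d\|\beta\hat G_v\|_0\le C_1\lambda\|\beta\|_0=\tfrac12\|\beta\|_0\qquad(|v|=d).$$
Every word of length at least $d$ begins with such a $v$. Consequently
$$\|\beta\|_0\le\max\Big\{\max_{|w|<d}|\beta\hat G_w\mathbf 1|,\ \tfrac12\|\beta\|_0\Big\},$$
and so $\|\beta\|_0\le\max_{|w|<d}|\beta\hat G_w\mathbf 1|$.

Now take $\beta=(p,-p')$. By (1), the last maximum is at most $M^{2N-1}$ times the maximum over $T_0$. The difference vanishes on the empty word, so $\kappa=M^{2N-1}/\lambda$ works. ∎

The next lemma is a quantitative form of the usual realization argument; compare [11, 13].

**Lemma 3.** *Let $\theta^0$ be regular. Let $\mathcal V$ and $\mathcal Z$ be finite sets of words, with the empty word in $\mathcal Z$. Suppose that the columns $G_z^0\mathbf 1$, $z\in\mathcal Z$, span $\mathbb R^N$, and that for every distribution $p^0$ the rows $p^0G_v^0$, $v\in\mathcal V$, span $\mathbb R^N$. Then there is $C$ such that, for all $\theta,p,p^0$,*
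$$\rho(\theta,\theta^0)\le C\delta,$$
*where $\delta$ is the maximum of $|f_{\theta,p}-f_{\theta^0,p^0}|$ over the words $vz$ and $vsz$ with $v\in\mathcal V$, $z\in\mathcal Z$ and $s$ a letter.*

*Proof.* Since $\rho\le1$, it suffices to treat small $\delta$. Let $\mathsf R$ have rows $pG_v$ and let $\mathsf C$ have columns $G_z\mathbf 1$. Define $\mathsf R^0,\mathsf C^0$ in the same way. All entries lie in $[0,1]$, and
$$\mathsf R\mathsf C=\mathsf R^0\mathsf C^0+O(\delta),\qquad \mathsf RG_s\mathsf C=\mathsf R^0G_s^0\mathsf C^0+O(\delta).$$
By compactness, the $N$th singular value of $\mathsf R^0\mathsf C^0$ is bounded below uniformly in $p^0$. For small $\delta$ the same holds for $\mathsf R\mathsf C$, and hence for $\mathsf R$ and $\mathsf C$.

The pseudoinverse $\mathsf R^+$ is thus a bounded left inverse. With $\Psi=\mathsf R^+\mathsf R^0$ we obtain
$$\mathsf C=\Psi\mathsf C^0+O(\delta),\qquad G_s\mathsf C=\Psi G_s^0\mathsf C^0+O(\delta).$$
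The matrix $\Psi$ is bounded, and the first relation shows that $|\det\Psi|$ is bounded below. Its column for the empty word gives $\Psi\mathbf 1=\mathbf 1+O(\delta)$. Since $\mathsf C^0$ has a right inverse, the two relations together give
$$D_yA_u\Psi=\Psi D_y^0A_u^0+O(\delta).$$
Summing over $y$ yields $A_u\Psi=\Psi A_u^0+O(\delta)$. Substituting this back, for an input with $A_u^0$ invertible, yields $D_y\Psi=\Psi D_y^0+O(\delta)$. In coordinates,
$$\Psi_{ij}\,(B_{iy}-B^0_{jy})=O(\delta)\quad\text{for all }i,j,y. \tag{10}$$

By the expansion of the determinant, there is a permutation $\iota$ with every $|\Psi_{i,\iota(i)}|$ bounded below. By (10), row $i$ of $B$ is within $O(\delta)$ of row $\iota(i)$ of $B^0$. The rows of $B^0$ are distinct, so (10) also gives $\Psi_{ij}=O(\delta)$ for $j\ne\iota(i)$. The row sums now show that $\Psi=\Pi+O(\delta)$, where $\Pi$ is the permutation matrix of $\iota$. Therefore $A_u=\Pi A_u^0\Pi^{-1}+O(\delta)$ and $B=\Pi B^0+O(\delta)$. ∎

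**Proof of Theorem 1.** Part (a) follows from Lemmas 1 and 2.

By Lemma 2, $[\theta^0]$ is the zero set of $\delta_{T_0}$ in $\Theta$. By compactness there is $b>0$ such that $\delta_{T_0}(\theta)\ge b$ whenever $\theta\in\Theta$ and $\operatorname{dist}(\theta,[\theta^0])\ge\varepsilon$. For $k\ge n$ we have $W_k\ge R_n$, so (8) gives
$$\sup_{k\ge n}\delta_{T_0}(\theta_k)^2\le C\,\frac{Z+\ell(R_n)}{R_n}. \tag{11}$$
The event in (b) therefore implies $Z\ge b^2R_n/C-\ell(R_n)$. The tail bound for $Z$ proves (b).

For (c), consider the unital algebra generated by the matrices $G_s^0$. It contains each $A_u^0=\sum_yG^0_{(y,u)}$. By the Cayley–Hamilton theorem it contains the inverse of an invertible $A_u^0$, and hence every $D_y^0$. Since the rows of $B^0$ are distinct, it contains all diagonal matrices. Since $\sum_uA_u^0$ is irreducible, it contains all matrices.

It follows that the $G_s^0$ have no common proper nonzero invariant subspace. The span of the rows $p^0G_v^0$ with $|v|\le j$ therefore grows strictly with $j$ until it equals $\mathbb R^N$, which happens by $j=N-1$. The same holds for the columns $G_z^0\mathbf 1$. Apply Lemma 3 with $\mathcal V=\mathcal Z$ the set of words of length at most $N-1$. The words $vsz$ have length at most $2N-1$, so (1) gives
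$$\rho(\theta,\theta^0)\le C\delta_{T_0}(\theta).$$
This identifies $[\theta^0]$, and the two bounds follow from (8) and (11). ∎

**Proof of Theorem 2.** Consider the map
$$(\pi_1,\dots,\pi_N,b_1,\dots,b_N)\longmapsto\Big(\sum_i\pi_ib_i^j\Big)_{j=0}^{2N-1}$$
at the point $\pi_i=1/N$, $b_i=i/(N+1)$. A vector $(\dot\pi,\dot b)$ in the kernel of its derivative satisfies
$$\sum_i\big(\dot\pi_i\,g(b_i)+\pi_i\dot b_i\,g'(b_i)\big)=0$$
for every polynomial $g$ of degree at most $2N-1$. By Hermite interpolation, that vector is zero. The inverse function theorem gives a smooth curve $(\pi(t),b(t))$, $0\le t\le t_0$, along which the moments of orders $0,\dots,L$ are constant and the moment of order $2N-1$ increases by $t$. For small $t_0$, each $\pi(t)$ is a positive probability vector and the $b_i(t)$ are distinct points of $(0,1)$.

Single out an input $u^\circ$ and an output $y^\circ$. Define the plant $\vartheta(t)$ by
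$$A_{u^\circ}=\tfrac12\big(I+\mathbf 1\pi(t)\big),\qquad A_u=\mathbf 1\pi(t)\quad(u\ne u^\circ),$$
$$B_{iy^\circ}=b_i(t),\qquad B_{iy}=\frac{1-b_i(t)}{M-1}\quad(y\ne y^\circ),$$
with initial distribution $\pi(t)$. These plants are positive and regular. The last moment is a Lipschitz function of the entries and is unchanged by relabelling. Hence
$$\rho(\vartheta(t),\vartheta(0))\ge c_0t$$
for some $c_0>0$.

Let the inputs be independent, with probability $\eta_k$ for $u^\circ$ and $(1-\eta_k)/(P-1)\ge\eta_k$ for each other input. Let $\mathbf P_t^n$ be the law of $y_0,u_0,\dots,y_n$. We claim that
$$\mathrm{KL}(\mathbf P_t^n\,\|\,\mathbf P_0^n)\le Ct^2R_n(L). \tag{12}$$

Realize the plant with independent fair coins. The state is retained from time $k$ to time $k+1$ if $u_k=u^\circ$ and the $k$th coin shows heads. Otherwise it is redrawn from $\pi(t)$. The joint law of the inputs and coins does not depend on $t$. Given these variables, the redraws cut $\{0,\dots,n\}$ into segments whose output strings are independent.

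On a segment of $m$ times, the probability of any output string is $\sum_i\pi_i(t)g(b_i(t))$ for a polynomial $g$ of degree $m$. If $m\le L$, this does not depend on $t$, and the segment contributes no divergence. If $m>L$, revealing the hidden state bounds its contribution by
$$\mathrm{KL}(\pi(t)\|\pi(0))+m\max_i\mathrm{KL}(B_{i\cdot}(t)\|B_{i\cdot}(0))\le Cmt^2 .$$
Such a segment contains $m-L\ge m/(L+1)$ indices $k$ for which $k+L$ is also in the segment. Each of these indices satisfies $k\le n-L$ and $u_k=\dots=u_{k+L-1}=u^\circ$. The expected number of indices with these two properties is exactly $R_n(L)$. Sum over the segments and average over the inputs and coins. Discarding the coins cannot increase the divergence, so (12) follows.

Take $\varepsilon_0=c_0t_0/2$, $t=2\varepsilon/c_0$, $\vartheta_0=\vartheta(0)$ and $\vartheta_1=\vartheta(t)$. The Bretagnolle–Huber inequality [4] states that
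$$\mathbf P(E)+\mathbf P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbf P'\|\mathbf P)}$$
for all probability measures $\mathbf P,\mathbf P'$ and events $E$. Apply it to $\mathbf P_0^n$, $\mathbf P_t^n$ and $E=\{\rho(\hat\theta_n,\vartheta_0)\ge\varepsilon\}$. On $E^c$ we have $\rho(\hat\theta_n,\vartheta_1)\ge\varepsilon$, so (12) proves the theorem. ∎

This obstruction occurs for the risk-sensitive controller itself. With two inputs, $\phi(x,u)=1_{\{u=u^\circ\}}$ and $\phi_f=0$, the controller of Section 2 is exactly the policy used in the proof.

**Proof of Theorem 3.** Let $\mathbb A$ be the complex affine space of tuples $((A_u),B)$ with unit row sums. A proper algebraic subset of $\mathbb A$ meets the set of models in a closed set of measure zero. The irregular models lie in such a subset. We show that each of the following properties also holds outside such a subset.

(i) The columns $G_z\mathbf 1$, $|z|\le\nu$, span $\mathbb C^N$.

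(ii) For every tree $\tau$ and every nonzero row $p$, the rows $pG_v$, $v\in\mathcal V_\tau$, span $\mathbb C^N$.

Failure of (i) is the vanishing of certain minors, so one example suffices. (Logarithmic windows for generic uncontrolled models appear in [9].) Number the states $0,\dots,N-1$. Let state $i$ emit $i\bmod M$ and move to $\lfloor i/M\rfloor$ under every input. The first $\nu$ outputs are the base $M$ digits of the initial state. The columns in (i) therefore include all unit vectors.

For (ii), fix one of the finitely many trees $\tau$. The property fails exactly when the equations $pG_v\xi=0$, $v\in\mathcal V_\tau$, have a solution with $p,\xi\ne0$. These equations are homogeneous in $p$ and in $\xi$. Projection along a projective variety preserves algebraic sets, so the parameters admitting a solution form an algebraic subset of $\mathbb A$. Again one example suffices.

Let every $A_u$ equal $A=\frac12(I+\mathbf 1\mathbf 1^\top/N)$, and let $B$ have distinct rows. The inputs now have no effect, so the tree is irrelevant. For $p\ne0$, let $\mathcal L_j$ be the span of the rows $pG_v$ with $|v|=j$. Then
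$$\mathcal L_{j+1}=\Big(\sum_y\mathcal L_jD_y\Big)A,\qquad \sum_y\mathcal L_jD_y\supseteq\mathcal L_j .$$
Since $A$ is invertible, the dimension increases unless $\mathcal L_j$ is invariant under all $D_y$, that is, unless it is a coordinate subspace. If $\mathcal L_j$ is a proper coordinate subspace, then $\mathcal L_{j+1}=\mathcal L_jA$ is proper and contains a row of $A$. That row has no zero entry, so $\mathcal L_{j+1}$ is not a coordinate subspace. The dimension thus increases at least once in every two steps until it equals $N$. Hence $\mathcal L_L=\mathbb C^N$, which gives (ii) in this example.

Now let $\theta^0$ be regular and satisfy (i) and (ii). Apply Lemma 3 with $\mathcal V=\mathcal V_\tau$ and $\mathcal Z$ the words of length at most $\nu$. Together with (1), it gives
$$\rho(\theta,\theta^0)\le C\delta_{T_\tau}(\theta)\quad\text{for every tree }\tau. \tag{13}$$

At time $k$, construct a tree by continuing the actual record and choosing, after each possible output, an input that is most probable under the policy. Each chosen input has probability at least $1/P$. For this tree,
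$$\omega_k(T_\tau)\ge P^{-L}\eta_{k+L}\cdots\eta_{k+L+\nu-1}.$$
Summing over $k\le n-L-\nu$ gives
$$\sum_\tau W_n(T_\tau)\ge P^{-L}\big(R_n(\nu)-L\big).$$
If $R_n(\nu)\ge2L$, some tree therefore has $W_n(T_\tau)\ge cR_n(\nu)$, and the theorem follows from (8) and (13). If $R_n(\nu)<2L$, it follows from $\rho\le1$. ∎

**Proof of Corollary 4.** Choose $\varepsilon$ so that the closed $\varepsilon$-ball about $\theta^0$ lies in the neighborhood of Proposition 1. Apply Theorem 1(b) at time $n-H$, and use $R_{n-H}(L)\ge R_n(L)-H$. The cases $n<H$ are covered by enlarging $C$. The last assertion follows because $\mu_k$ gives $u_k^*$ probability $1-(P-1)\eta_k$. ∎

## 5 Conclusions and Future Work

Condition (7) is the exact requirement on the randomization for closed-loop estimation of all $N$-state hidden Markov models. It concerns runs of $2N-2$ consecutive exploratory inputs. Such runs separate any two distinguishable plants, and some pairs of positive plants are separated by nothing shorter. Under (7), a recursion of fixed dimension with occasional refitting gives global convergence of the estimates. When the plant is identifiable in $\Theta$, it also gives convergence of the receding horizon risk-sensitive control.

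The results concern the estimator (5)–(6), and we claim nothing further about the gradient recursion of [7]. Our estimator uses the controller's own probabilities. Its statistics grow rapidly in number with $N$, and problem (6) is not convex, so we make no claim of polynomial complexity in $N$. Finally, we have not shown that the exponent $\lceil\log_MN\rceil$ in Theorem 3 is best possible when $M<N$. It would be of interest to know whether $\sum_k\eta_k=\infty$ already suffices for almost every such plant.
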